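# Global Convergence Time and Convergence Domain of the NIC Flow

Claude

*Autonomous unpublished manuscript*

***Abstract*—The NIC flow is the matrix differential equation behind the subspace tracking algorithms derived from the novel information criterion (NIC). In this paper, its convergence time from a random start is bounded. Let the $n\times n$ covariance matrix have condition number $\kappa$ and relative gap $\gamma$ after its $r$th eigenvalue. From a uniformly distributed orthonormal initial matrix, with probability at least $1-\delta$, the flow converges to an orthonormal basis of the principal subspace with error at most $(n\kappa/(\gamma\delta))^{Cr}e^{-\gamma t}$ for all $t\ge0$, where $C$ is an absolute constant. The exponent $\gamma$ is sharp, and a power of $n$ is unavoidable. In addition, the rank conjecture of Liu, Yan, Sreeram, and Teo on the convergence domain is decided for every spectrum. Apart from two degenerate cases, both of its implications fail.**

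***Index Terms*—Convergence time, Grassmann manifold, novel information criterion, random initialization, Riccati equation, saddle point.**

## I. INTRODUCTION

LEARNING rules for principal subspace analysis are commonly studied through their averaged differential equations. For the Oja flow, an explicitly solvable Riccati equation yields both the convergence rate and a rank condition that describes the convergence domain [3], [4]. No comparable solution is known for the flow associated with the novel information criterion (NIC) of Miao and Hua [1].

The main theorem of Liu, Yan, Sreeram, and Teo [2, Th. 4.3] states that the NIC flow approaches a set of stationary points. If that set is the principal eigenspace, then the flow converges to a point, eventually at some exponential rate. The estimation of the rate was left open in [2], and the rank condition of the Oja flow was conjectured to describe the convergence domain.

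Later, global exponential convergence at a characterized speed was announced in [5]. Only the abstract of [5] was available to us, and it does not say how the estimate depends on the initial value. The discrete algorithm was discussed in [6], and the stationary points of the related determinant criterion were classified in [7]. Convergence from almost every initial value now follows from general theorems [8], [9], and a result of this type for a related network appears in [10]. Such theorems do not bound the time spent near saddle points. For general objectives, randomly initialized gradient descent can lose a time exponential in the dimension there [11].

In this paper, we show that the NIC flow has no such delay. From a random orthonormal start, it reaches accuracy $\varepsilon$ with probability $1-\delta$ within time

$$\frac{Cr}{\gamma}\log\frac{n\kappa}{\gamma\delta}+\frac1\gamma\log\frac1\varepsilon .$$

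The second term is the local rate, which can be read off the Hessian and is not claimed as new. The contribution is the first term. It covers the passage by all saddle points and is logarithmic in the dimension. To our knowledge, no such bound was previously known. We also show that the conjectured rank condition is generally neither necessary nor sufficient, so the bound cannot come from a deterministic estimate of the Oja type.

The proof shows that the distribution of the solution stays regular along unstable directions, so that the initial randomness can replace injected noise. Several ideas are borrowed. Comparing two trajectories to show that the set stuck near a saddle is thin is due to [12], where noise is added to the algorithm. Regularity of densities along unstable directions is a theme of hyperbolic dynamics; see [13] for recursive divergence formulas. We also use invariant cones [14], the Riccati equation of the Kalman–Bucy filter [15], and logarithmic convexity [16].

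Section II fixes the notation and the problem. Section III collects general estimates for dynamic systems. The main results are proved in Section IV and discussed in Section V. An Appendix contains the facts needed about the Grassmann manifold.

## II. PRELIMINARIES

### A. Notations

| | |
|---|---|
| $\lvert\cdot\rvert$, $\langle\cdot,\cdot\rangle$ | Euclidean (Frobenius) norm and inner product. |
| $\lVert\cdot\rVert$ | Operator norm. |
| $\mathrm{sv}_j(A)$ | $j$th largest singular value of $A$. |
| $\{A,B\}$ | $AB+BA$. |
| $A\ge B$ | $A-B$ is positive semidefinite. |
| $\mathcal G$ | Manifold of $r$-dimensional subspaces of $\mathbb R^n$. |
| $\nabla$, $d(\cdot,\cdot)$ | Covariant derivative and chordal distance on $\mathcal G$. |
| $C$ | Absolute constant, which may change from line to line. |

### B. Problem Formulation

Let $1\le r<n$. Let $R$ be symmetric, with orthonormal eigenvectors $u_1,\dots,u_n$ and eigenvalues

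$$\lambda_1\ge\dots\ge\lambda_r>\lambda_{r+1}\ge\dots\ge\lambda_n .$$

We assume $\lambda_n>0$, except in Section IV-E, where $\lambda_n=0$ is allowed. Put $U_r=[u_1,\dots,u_r]$ and $U_\perp=[u_{r+1},\dots,u_n]$, and let $\Lambda_1,\Lambda_2$ be the corresponding diagonal matrices of eigenvalues. The relative gap and the condition number are

$$\gamma=1-\lambda_{r+1}/\lambda_r,\qquad \kappa=\lambda_1/\lambda_n .$$

On $\mathcal D=\{W\in\mathbb R^{n\times r}:W^TRW>0\}$, the negative gradient flow of

$$J_{\rm NIC}(W)=\tfrac12\left[\operatorname{tr}W^TW-\log\det W^TRW\right]$$

is the NIC flow

$$\dot W=RW(W^TRW)^{-1}-W,\qquad W(0)=W_0. \tag{1}$$

The sublevel sets of $J_{\rm NIC}$ are compact, solutions exist for all $t\ge0$, and the relation $W^TW=I$ is preserved [2, Lemmas 4.1 and 4.3, Th. 4.1]. The principal eigenspace is represented by

$$\mathcal M=\{U_rQ:Q\in\mathbb R^{r\times r},\ Q^TQ=I\}.$$

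Two questions are considered. The first is how long (1) takes to come close to $\mathcal M$. The second is the conjecture of [2, Sec. V] that, for $W_0\in\mathcal D$,

$$W(t)\to\mathcal M\quad\Longleftrightarrow\quad\det(U_r^TW_0)\ne0. \tag{2}$$

## III. ESTIMATES FOR DYNAMIC SYSTEMS

We first record two known results, which are needed only in Section IV-E.

*Lemma 3.1:*

i) [8] A trajectory of a real analytic gradient flow that stays in a compact subset of the domain converges to a stationary point.

ii) [9] Let $g$ be a $C^1$ map of a manifold into itself whose differential is everywhere invertible. Call a fixed point unstable if the differential there has an eigenvalue of modulus greater than one. The points whose iterates converge to an unstable fixed point form a null set.

The next lemma supplies a substitute for the projection onto unstable directions. It requires no spectral gap.

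*Lemma 3.2:* Let $Q(s)$ and $\mathcal C(s)$, $s\ge t_*$, be smooth symmetric matrices. Put $\mathcal B=Q-\mathcal C$, assume $\|Q\|,\|\mathcal B\|\le2\kappa$, and consider

$$\dot\Sigma=\{\mathcal B,\Sigma\}-\Sigma^2,\qquad\Sigma(t_*)=4\kappa I. \tag{3}$$

i) The solution exists for all $s\ge t_*$, and $0<\Sigma\le4\kappa I$. If $\dot\xi=\mathcal B\xi$ and $\xi(t)=\Sigma(t)e$, then $|\xi(s)|\le4\kappa|e|$ for $t_*\le s\le t$.

ii) Suppose in addition that

$$\{\mathcal B,Q\}-\dot Q\ge\tfrac18(Q^2+\mathcal C^2). \tag{4}$$

Then $\Sigma\ge Q/16$, and the transition matrix $\Psi$ of $\mathcal L=\mathcal B-\Sigma$ satisfies

$$\|\Psi(t,s)\|\le1+C\sqrt{\kappa(t-s)},\qquad t_*\le s\le t .$$

*Proof:* i) The inverse of $\Sigma$ obeys the linear equation $\frac{d}{ds}\Sigma^{-1}=I-\{\mathcal B,\Sigma^{-1}\}$, whose solution stays positive definite. The largest eigenvalue $\nu$ of $\Sigma$ satisfies $\dot\nu\le4\kappa\nu-\nu^2$ almost everywhere, so $\nu\le4\kappa$. Finally, $\frac d{ds}\langle\Sigma^{-1}\xi,\xi\rangle=|\xi|^2\ge0$. Hence $|\xi(s)|^2\le4\kappa\langle\Sigma(t)e,e\rangle\le16\kappa^2|e|^2$.

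ii) Put $\epsilon=1/16$ and $\Delta=\Sigma-\epsilon Q$. Then $\dot\Sigma=\{\mathcal L,\Sigma\}+\Sigma^2$ and

$$\begin{aligned}\dot\Delta&=\{\mathcal L,\Delta\}+\Delta^2-\epsilon^2Q^2+\epsilon\left(\{\mathcal B,Q\}-\dot Q\right)\\&\ge\{\mathcal L,\Delta\}+\epsilon^2(Q^2+\mathcal C^2).\end{aligned}$$

For arbitrary $\eta(t)$, the vector $\eta(s)=\Psi(t,s)^T\eta(t)$ solves $\dot\eta=-\mathcal L\eta$. Therefore

$$\frac d{ds}\langle\Sigma\eta,\eta\rangle=|\Sigma\eta|^2,\qquad\frac d{ds}\langle\Delta\eta,\eta\rangle\ge\epsilon^2\left(|Q\eta|^2+|\mathcal C\eta|^2\right).$$

Since $\Delta(t_*)\ge0$, it follows that $\Delta(t)\ge0$. Integrating both relations and using $\dot\eta=(\Sigma+\mathcal C-Q)\eta$ gives $\int_{t_*}^t|\dot\eta|^2\le C\kappa|\eta(t)|^2$. The Cauchy–Schwarz inequality now bounds $\Psi$. □

The last lemma is a form of the logarithmic convexity argument of [16].

*Lemma 3.3:* On $[t-\tau,t+\tau]$, let $z$ be a nonvanishing Lipschitz vector function and $G$ a smooth symmetric matrix function. Suppose that $|\dot z-Gz|\le m|z|$ and $\|\dot G\|\le m^2/2$ almost everywhere, for a continuous function $m$. Then

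$$|z(t)|^2\le e^{1+2\mu}\,|z(t-\tau)|\,|z(t+\tau)|,\qquad\mu=\tau\int_{t-\tau}^{t+\tau}m^2 .$$

*Proof:* Put $q=\langle Gz,z\rangle/|z|^2$ and $\nu=|Gz-qz|/|z|$. Then

$$\dot q\ge2\nu^2-2\nu m-m^2/2\ge-m^2,\qquad\left|\tfrac d{ds}\log|z|-q\right|\le m .$$

Consequently,

$$\log\frac{|z(t-\tau)||z(t+\tau)|}{|z(t)|^2}\ge\int_{t-\tau}^t[q(s+\tau)-q(s)]\,ds-\int_{t-\tau}^{t+\tau}m\ge-\mu-\sqrt{2\mu}.$$

The right side is at least $-1-2\mu$. □

## IV. NIC FLOW CONVERGENCE ANALYSIS

In Sections IV-A to IV-D, $W_0$ is orthonormal. Scaling $R$ does not change (1), so we normalize $\lambda_n=1$ and $\lambda_1=\kappa$.

### A. The Flow on the Grassmann Manifold

Represent $x\in\mathcal G$ by an orthogonal matrix $O=[W,V]$, called a frame, with $x=\operatorname{range}W$. Tangent vectors at $x$ are then $(n-r)\times r$ matrices $\xi$, as explained in the Appendix. Define

$$M=W^TRW,\quad B=M^{-1},\quad K=V^TRWB,\quad S=(V^TR^{-1}V)^{-1}.$$

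Block elimination gives

$$O^TRO=\Gamma\begin{bmatrix}M&0\\0&S\end{bmatrix}\Gamma^T,\qquad\Gamma=\begin{bmatrix}I&0\\K&I\end{bmatrix}. \tag{5}$$

Hence $V^TR^{-1}W=-S^{-1}K$ and

$$N:=V^TRV=S+KMK^T,\qquad L:=W^TR^{-1}W=B+K^TS^{-1}K. \tag{6}$$

Equation (1) reads $\dot W=VK$. We complete it by $\dot V=-WK^T$, so that covariant derivatives along trajectories become ordinary derivatives. This equation can also be written as

$$\dot V=R^{-1}VS-V, \tag{7}$$

which is the NIC flow of $R^{-1}$. The induced flow on $\mathcal G$ is denoted by $\Phi_t$, $t\in\mathbb R$, and $x_t=\Phi_tx_0$.

Introduce the symmetric operators

$$\mathcal A\xi=S\xi B,\qquad\mathcal C\xi=K\xi^TK,\qquad\mathcal K\xi=KK^T\xi+\xi K^TK .$$

Note that $\mathcal A>0$, $\|\mathcal C\|\le\|K\|^2$, and $\|\mathcal K\|\le2\|K\|^2$.

*Lemma 4.1:* The function $F=\frac12\log\det M$ on $\mathcal G$ has gradient $K$ and Hessian $\mathcal H=\mathcal A-I-\mathcal C$. Along the flow,

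$$\dot K=(\mathcal A-I)K-KK^TK,\qquad\dot{\mathcal A}=-\{\mathcal K,\mathcal A\}, \tag{8}$$

$$\dot S=-\{KK^T,S\},\quad\dot B=-\{K^TK,B\},\quad\dot N=2(S-N),\quad\dot L=2(B-L). \tag{9}$$

*Proof:* Let $\partial$ denote differentiation in the direction $\partial W=V\xi$, $\partial V=-W\xi^T$. Then

$$\partial M=\xi^TKM+MK^T\xi,\qquad\partial(V^TRW)=N\xi-\xi M,$$

and $\partial(S^{-1})=\xi K^TS^{-1}+S^{-1}K\xi^T$. It follows that $\partial F=\langle K,\xi\rangle$ and

$$\begin{gathered}\partial K=S\xi B-\xi-K\xi^TK,\\ \partial S=-S\xi K^T-K\xi^TS,\qquad\partial B=-B\xi^TK-K^T\xi B.\end{gathered} \tag{10}$$

Taking $\xi=K$ gives (8) and the first two equations of (9). Direct differentiation gives $\dot N=-2KMK^T$ and $\dot L=-2K^TS^{-1}K$, and (6) completes the proof. □

Progress will be measured by the three functions

$$a=\|\mathcal A\|=\|S\|\|B\|,\qquad p=\|N\|\|L\|,\qquad\mathcal E=\tfrac12\log(\lambda_1\cdots\lambda_r)-F .$$

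They satisfy $a\le p\le\kappa$, $0\le\mathcal E\le\frac r2\log\kappa$, and $\dot{\mathcal E}=-|K|^2$.

*Lemma 4.2:*

i) $\|K\|^2\le p/4$.

ii) The function $p$ is nonincreasing along the flow, and $p(x_{t+1})\le\frac12[a(x_t)+p(x_t)]$.

iii) If $\alpha\ge1$ and $p(x_t)\le\alpha$, then $\mathcal E(x_{t+s})\le\frac r2\log\alpha+r/s$ for all $s>0$.

*Proof:* i) Let $k=\|K\|$, and take unit vectors $b,c$ with $Kb=kc$ and $K^Tc=kb$. Put $\mu=b^TMb$ and $\nu=c^TSc$. By (6),

$$p\ge(\nu+k^2\mu)\left(\frac1\mu+\frac{k^2}\nu\right)=\frac{(\nu+k^2\mu)^2}{\mu\nu}\ge4k^2 .$$

ii) By (6) and (9), the norms of $S,B,N,L$ are all nonincreasing. Integrating the equation for $N$ gives

$$\|N(t+1)\|\le e^{-2}\|N(t)\|+(1-e^{-2})\|S(t)\|,$$

and the same holds for $L$ and $B$. Multiply the two inequalities, and use $S\le N$, $B\le L$, and $(1-e^{-2})^2\ge\frac12$.

iii) Where $a\le\alpha$, we have $\|S\|\le\alpha\,\mathrm{sv}_r(M)$. Hence the $j$th eigenvalue of $\operatorname{diag}(M,S)$ is at most $\alpha\,\mathrm{sv}_j(M)$ for $j\le r$. Also, $\mathrm{sv}_j(\Gamma)\le1+\mathrm{sv}_j(K)$. The product of the $r$ largest singular values is submultiplicative, so (5) gives

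$$\lambda_1\cdots\lambda_r\le\alpha^r e^{2\sqrt r|K|}\det M .$$

Thus $f=\mathcal E-\frac r2\log\alpha$ satisfies $f\le\sqrt r|K|$ after time $t$. While $f>0$, we get $\dot f\le-f^2/r$, which proves the claim. □

### B. Regularity Along Unstable Directions

Let $x_0$ be uniformly distributed on $\mathcal G$, and let $\rho_s$ be the smooth positive density of $x_s$. In this subsection and the next, fix $\beta\in[\gamma/2,\kappa]$ and put

$$\alpha=1+\beta,\qquad h=1+\beta/2,\qquad Q=\mathcal A-hI,\qquad\mathcal B=Q-\mathcal C=\mathcal H-\tfrac\beta2I .$$

Then $\|Q\|,\|\mathcal B\|\le2\kappa$. Fix also times $t_*\ge0$, $\tau\ge1/\beta$, and $t$ such that

$$t-\tau\ge t_*+(2t_*+r\log\kappa)/\beta. \tag{11}$$

The letter $P$ denotes a quantity $(n\kappa(1+t)/\gamma)^C$, whose absolute exponent may change from line to line. By (10), $|\nabla\mathcal H|\le P$. Since $I\le R\le\kappa I$, the quantities $K,\mathcal A,p$ are $P$-Lipschitz functions of the frame.

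*Lemma 4.3:* Inequality (4) holds at every point of $\mathcal G$ where $p\le3h$.

*Proof:* By (8),

$$\{\mathcal B,Q\}-\dot Q=2Q^2+\{\mathcal K-\mathcal C,Q\}+2h\mathcal K .$$

For a tangent vector $\eta$, let $\omega^2=\langle\mathcal K\eta,\eta\rangle=|K^T\eta|^2+|\eta K^T|^2$. With $k=\|K\|$, we have $|\mathcal K\eta|\le\sqrt2k\omega$ and

$$|\mathcal C\eta|\le k\min(|K^T\eta|,|\eta K^T|)\le k\omega/\sqrt2 .$$

Lemma 4.2 i) gives $k^2\le3h/4$. Hence

$$|(\mathcal K-\mathcal C)\eta|\le\sqrt{27h/8}\,\omega\le\tfrac{15}8\sqrt h\,\omega,\qquad|\mathcal C\eta|^2\le h\omega^2 .$$

The quadratic form of $\{\mathcal B,Q\}-\dot Q$ at $\eta$ is therefore at least

$$2|Q\eta|^2-\tfrac{15}4\sqrt h\,\omega|Q\eta|+2h\omega^2\ge\tfrac18\left(|Q\eta|^2+h\omega^2\right),$$

and (4) follows. □

Solve (3) along every trajectory. This defines a smooth field $\Sigma_s$, $s\ge t_*$, of symmetric operators on the tangent spaces of $\mathcal G$. With the vector fields $e_1,\dots,e_{n^2}$ of the Appendix, set

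$$Z_i=\Sigma_te_i,\qquad\Omega=\{x\in\mathcal G:p(\Phi_{t_*-t}x)\le3h\}.$$

*Lemma 4.4:*

i) On all of $\mathcal G$, $|d\Phi_{s-t}(Z_i)|\le4\kappa e^{-\beta(t-s)/2}$ for $t_*\le s\le t$.

ii) On $\Omega$,

$$\max_i|Z_i|\ge\frac{a-h}{16n},\qquad|\nabla_{Z_i}Z_i|\le P,\qquad\left|\frac{\operatorname{div}(\rho_tZ_i)}{\rho_t}\right|\le P .$$

*Proof:* The vector $e^{\beta(t-s)/2}d\Phi_{s-t}(Z_i)$ solves $\dot\xi=\mathcal B\xi$, so i) follows from Lemma 3.2 i).

For ii), consider a trajectory with $x_t\in\Omega$. By Lemmas 4.2 ii) and 4.3, Lemma 3.2 ii) applies along it. Since $\sum_i|Z_i|^2=|\Sigma_t|^2$ and $\Sigma_t\ge Q/16$, the first inequality follows. Moreover, $\|\Psi\|\le P$ on $[t_*,t]$. We now bound three derivatives on this interval, writing $D$ for covariant differentiation along the trajectory.

*Step 1: the derivative of $\Sigma$ in its own directions.* For a tangent vector $u(s)$ along the trajectory, (3) and the commutation rule (18) of the Appendix give

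$$D(\nabla_u\Sigma)=\{\mathcal L,\nabla_u\Sigma\}+\nabla_{Du-\mathcal Hu}\Sigma+O(P|u|). \tag{12}$$

Define the tensor $\Theta(b)=\nabla_{\Sigma b}\Sigma$. If $b$ is parallel and $u=\Sigma b$, then $Du-\mathcal Hu=\Sigma(\mathcal L-\frac\beta2I)b$. Thus

$$(D\Theta)(b)=\{\mathcal L,\Theta(b)\}+\Theta(\mathcal Lb)-\tfrac\beta2\Theta(b)+O(P|b|).$$

The homogeneous equation has transition operator $e^{-\beta(s'-s)/2}\Psi(s',s)^{\otimes3}$, and $\Theta=0$ at time $t_*$. Variation of constants gives $|\Theta|\le P$ on $[t_*,t]$.

*Step 2: the divergence of $\Sigma$.* Let $(b_j)$ be a parallel orthonormal basis, and put $w=\sum_j(\nabla_{b_j}\Sigma)b_j$. For every symmetric operator $T$,

$$\sum_j(\nabla_{Tb_j}\Sigma)b_j=\sum_j(\nabla_{b_j}\Sigma)Tb_j .$$

Using this identity in (12), together with $\mathcal L-\mathcal H=-\frac\beta2I-\Sigma$, we obtain

$$Dw=(\mathcal L-\tfrac\beta2I)w-\sum_j\Theta(b_j)b_j+O(P).$$

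As $w(t_*)=0$, Step 1 gives $|w(t)|\le P$.

*Step 3: the density.* Put $g=\nabla\log\rho$. The continuity equation reads $D\log\rho=-\operatorname{tr}\mathcal H$, so

$$Dg=-\mathcal Hg-\nabla\operatorname{tr}\mathcal H,\qquad g(0)=0 .$$

We have $-\mathcal H\le(1+|K|^2)I$ and $\int_0^\infty|K|^2\le\frac r2\log\kappa$. Hence $|g(t_*)|\le P\kappa^{r/2}e^{t_*}$. After time $t_*$,

$$D(\Sigma g)=(\mathcal L-\tfrac\beta2I)\Sigma g-\Sigma\nabla\operatorname{tr}\mathcal H .$$

By (11),

$$|\Sigma_tg(t)|\le P\kappa^{r/2}e^{t_*-\beta(t-t_*)/2}+P\le P .$$

The remaining two inequalities now follow from

$$\nabla_{Z_i}Z_i=\Theta(e_i)e_i+\Sigma\nabla_{Z_i}e_i,\qquad\frac{\operatorname{div}(\rho_tZ_i)}{\rho_t}=\langle w+\Sigma g,e_i\rangle+\operatorname{tr}(\Sigma\nabla e_i).\qquad\square$$

### C. Probability of Slow Motion

Call $x\in\mathcal G$ *slow* if the trajectory with $x_t=x$ satisfies

$$p(x_{t-\tau})\le\alpha,\qquad\int_{t-\tau}^{t+\tau}|K|^2\le\frac{c_0\beta}\alpha,\qquad c_0=\frac1{2400}. \tag{13}$$

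Two slow trajectories cannot separate quickly.

*Lemma 4.5:* If $x$ and $x'$ are slow, then

$$d(x,x')^2\le Pe^{\beta\tau/4}\,d(\Phi_{-\tau}x,\Phi_{-\tau}x').$$

*Proof:* Assume $x\ne x'$, and mark the quantities of the second trajectory by primes. Choose the frames at time $t-\tau$ so that $\|O'-O\|\le2d(\Phi_{-\tau}x,\Phi_{-\tau}x')$, and let them evolve as in Section IV-A. Define

$$z=(z_1,z_2,z_3)=\left(K'-K,\ \frac{\|\mathcal A'-\mathcal A\|}{\sqrt\alpha},\ \frac{\|O'-O\|}\tau\right).$$

This function is Lipschitz and never vanishes.

Put $k=\|K\|+\|K'\|$. On $[t-\tau,t+\tau]$, we have $k\le\sqrt\alpha$, $\|\mathcal A\|,\|\mathcal A'\|\le\alpha$, and $\|\mathcal K'-\mathcal K\|\le2k|z_1|$. By (8), almost everywhere,

$$|\dot z_1-(\mathcal A-I)z_1|\le\sqrt\alpha\,k(|z_1|+z_2),\qquad|\dot z_2|\le4\sqrt\alpha\,k(|z_1|+z_2).$$

Moreover, $\|O'-O\|=\|O'O^T-I\|$ and $\|\frac d{ds}(O'O^T)\|=\|K'-K\|$. Hence $|\dot z_3|\le|z_1|/\tau$.

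Lemma 3.3 thus applies with $G=\operatorname{diag}(\mathcal A-I,0,0)$ and $m=6\sqrt\alpha\,k+1/\tau$, because $\|\dot G\|\le4\alpha k^2\le m^2/2$. By (13), $\alpha\int k^2\le4c_0\beta$, so $\mu\le288c_0\beta\tau+4$. Therefore

$$|z(t)|^2\le e^{9+\beta\tau/4}|z(t-\tau)||z(t+\tau)| .$$

It remains to note that $|z(t+\tau)|\le P$, that $|z(t-\tau)|\le Pd(\Phi_{-\tau}x,\Phi_{-\tau}x')$, and that $d(x,x')\le Pz_3(t)$. □

*Lemma 4.6:* Let $E$ be the set of slow points $x$ with $p(\Phi_{t_*-t}x)\le2h$ and $a(x)\ge1+3\beta/4$. Then

$$\Pr(x_t\in E)\le Pe^{-\beta\tau/4}.$$

*Proof:* By Lemma 4.4 ii), $E$ is covered by the $n^2$ sets

$$E_i=\{x\in E:|Z_i(x)|\ge\beta/(64n)\}.$$

Fix $i$. Let $\psi_\sigma$ be the flow of $Z_i$, and let $\pi$ be the law of $x_t$.

For $x\in E_i$, Lemma 4.4 i) gives $p(\Phi_{t_*-t}\psi_\sigma x)\le2h+P\sigma$. Hence $\psi_\sigma x\in\Omega$ for $0\le\sigma\le\sigma_0$, where $\sigma_0=1/P$. Along these arcs, Lemma 4.4 ii) bounds by $P$ both the acceleration in the embedding of the Appendix and the divergence of $Z_i$ with respect to $\pi$. After increasing the exponent in $\sigma_0=1/P$, Taylor's formula and Liouville's formula give, for $0\le\sigma\le\sigma_0$,

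$$d(x,\psi_\sigma x)\ge\frac{\beta\sigma}{128n}\quad(x\in E_i),\qquad\pi(\psi_\sigma E_i)\ge\tfrac12\pi(E_i). \tag{14}$$

Suppose that $x$ and $\psi_\sigma x$ both lie in $E_i$, with $0<\sigma\le\sigma_0$. By Lemma 4.4 i),

$$d(\Phi_{-\tau}x,\Phi_{-\tau}\psi_\sigma x)\le4\kappa\sigma e^{-\beta\tau/2}.$$

Lemma 4.5 and (14) then force $\sigma\le\sigma_1$, where $\sigma_1=Pe^{-\beta\tau/4}$.

The sets $\psi_{2j\sigma_1}E_i$, for integers $0\le j\le\sigma_0/(2\sigma_1)$, are therefore disjoint. Each has measure at least $\pi(E_i)/2$, so $\pi(E_i)\le4\sigma_1/\sigma_0$. Summing over $i$ proves the lemma. □

### D. Global Convergence Rate

We can now prove the main result.

*Theorem 4.1:* There is an absolute constant $C$ with the following property. Let $R>0$, $\lambda_r>\lambda_{r+1}$, and $0<\delta<1$. Let $W_0$ be uniformly distributed on $\{W\in\mathbb R^{n\times r}:W^TW=I\}$. With probability at least $1-\delta$, the solution of (1) converges to a point $W_\infty\in\mathcal M$, and

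$$|W(t)-W_\infty|\le\left(\frac{n\kappa}{\gamma\delta}\right)^{Cr}e^{-\gamma t}\qquad\text{for all }t\ge0. \tag{15}$$

*Proof:* Put $\ell=\log(n\kappa/(\gamma\delta))$. Since $\kappa\ge1/(1-\gamma)$, we have $\ell\ge\log8$. We reduce $p-1$ in stages until it is at most $\gamma/2$.

*Step 1: a deterministic schedule.* Let $\beta_j=\kappa(7/8)^j$. Let $j_1$ and $j_2$ be the first indices with $\beta_{j_1}\le1$ and $\beta_{j_2}\le\gamma/2$. Then $j_1\le j_2\le C\ell$. Let $A\ge1$ be a constant to be chosen; in Steps 1 and 2, $C$ does not depend on $A$. Starting from $T_0=0$, define for $j<j_2$

$$\tau_j=\frac{A\ell}{\beta_j},\qquad m_j=1+\left\lfloor\frac{r(2+\log(1+\beta_j))}{c_0}\right\rfloor,\qquad T_j^*=T_{\min(j,j_1)},$$

$$T_j'=T_j+\frac{2T_j^*+r\log\kappa+1+\beta_j}{\beta_j},\qquad T_{j+1}=T_j'+2m_j\tau_j+1 .$$

Then

$$T_{j+1}\le T_j+\frac{2T_j^*}{\beta_j}+2+CAr\ell\,\frac{\log(2+\beta_j)}{\beta_j}.$$

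Over $j<j_1$, both $\prod(1+2/\beta_j)$ and $\sum\beta_j^{-1}\log(2+\beta_j)$ are bounded by absolute constants. Hence $T_{j_1}\le CAr\ell$. For $j_1\le j<j_2$, we have $T_j^*=T_{j_1}$, and the sum of $1/\beta_j$ is at most $16/\gamma$. Consequently,

$$T_{j_2}\le CAr\ell/\gamma. \tag{16}$$

*Step 2: the exceptional events.* Divide $[T_j',T_{j+1}-1]$ into $m_j$ blocks of length $2\tau_j$. For each block, apply Lemma 4.6 with $\beta=\beta_j$, $t_*=T_j^*$, $\tau=\tau_j$, and $t$ the midpoint of the block. Condition (11) holds by the definition of $T_j'$.

There are at most $Cr\ell^2$ blocks in all, and $P\le(Ae^\ell)^C$ by (16). The probability that $x_t\in E$ for some block is thus at most $(Ae^\ell)^Ce^{-A\ell/4}$. Fix the absolute constant $A$ so large that this is at most $e^{-\ell}\le\delta$. From now on, assume that none of these events occurs.

*Step 3: induction over the stages.* We claim that $p(x_{T_j})\le1+\beta_j$ for all $j\le j_2$. This holds for $j=0$ because $p\le\kappa$. Assume it up to some $j<j_2$, and write $\beta=\beta_j$, $\alpha=1+\beta$, and $h=1+\beta/2$.

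First, $p(x_{T_j^*})\le\max(1+\beta,2)\le2h$. Next, $T_j'-T_j\ge\alpha/\beta$, so Lemma 4.2 iii) gives

$$\mathcal E(x_{T_j'})\le\frac r2\log\alpha+\frac{r\beta}\alpha\le\frac{r\beta}\alpha(2+\log\alpha)<m_j\frac{c_0\beta}\alpha .$$

Since $\dot{\mathcal E}=-|K|^2$ and $\mathcal E\ge0$, the point $x_t$ is slow at the midpoint $t$ of at least one block. As $x_t\notin E$, we must have $a(x_t)<1+3\beta/4$. Lemma 4.2 ii) now gives $p(x_{T_{j+1}})\le1+7\beta/8$, which proves the claim. In particular, $a\le1+\gamma/2$ after time $T_{j_2}$.

*Step 4: the final phase.* Let $Y=U_\perp^TW$ and $\tilde Y=U_r^TV$. These matrices have the same Frobenius norm $y$. By (1) and (7),

$$\dot Y=\Lambda_2YB-Y,\qquad\dot{\tilde Y}=\Lambda_1^{-1}\tilde YS-\tilde Y .$$

Therefore

$$\dot y\le\left[\min\left(\lambda_{r+1}\|B\|,\ \|S\|/\lambda_r\right)-1\right]y. \tag{17}$$

The minimum is at most the geometric mean $\sqrt{(1-\gamma)a}$, which is at most $1-\gamma/4$ after $T_{j_2}$. Put $T=T_{j_2}+(2/\gamma)\log(2r/\gamma)$. Since $y^2\le r$, we get

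$$y(t)^2\le\tfrac\gamma2e^{-\gamma(t-T)/2},\qquad t\ge T .$$

Also, $M\ge\lambda_r(I-Y^TY)\ge\lambda_r(1-y^2)I$. For $t\ge T$, (17) thus gives $\dot y\le(-\gamma+2y^2)y$. As $\int_T^\infty2y^2\le2$, it follows that $y(t)\le e^{2-\gamma(t-T)}$.

Finally, $|\dot W|=|K|\le|V^TRW|\le2\kappa y$. Hence $W(t)$ has a limit $W_\infty\in\mathcal M$, and

$$|W(t)-W_\infty|\le\frac{2e^2\kappa}\gamma e^{-\gamma(t-T)},\qquad t\ge T .$$

For $t\le T$, the left side is at most $2\sqrt r$. Since $\gamma T\le Cr\ell$ by (16), these two bounds give (15). □

*Remark 4.1:* The exponent in (15) cannot be increased, and a power of $n$ is needed. Take $\lambda_1=\lambda_r$, $\lambda_{r+1}=\lambda_n$, $\gamma\le1/2$, and $n\ge4r$. With $X=U_r^TW$, we have $M=\lambda_1[(1-\gamma)I+\gamma X^TX]$ and $\dot X=X(\lambda_1B-I)$. Each singular value $\cos\theta$ of $X$ then obeys

$$\frac d{dt}\log\frac{\sin\theta}{(\cos\theta)^{1-\gamma}}=-\gamma .$$

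The mean of $|X(0)|^2$ is $r^2/n$. By Markov's inequality, the largest angle satisfies $\cos^2\theta(0)\le2r/n$ with probability at least $1/2$. Since $|W-W_\infty|\ge\sin\theta$, on this event

$$\liminf_{t\to\infty}e^{\gamma t}|W(t)-W_\infty|\ge2^{-1/2}\left(\frac n{2r}\right)^{1/4}.$$

### E. Convergence Domain

We turn to the conjecture (2). Here $R$ may be singular and $W_0\in\mathcal D$ is arbitrary. We keep the notation $X=U_r^TW$, $M=W^TRW$, and $B=M^{-1}$. The following lemma is a routine consequence of Lemma 3.1.

*Lemma 4.7:* Every solution of (1) converges to a stationary point. Let $\mathcal D_\pm$ be the set of initial values whose limit lies in $\mathcal M$ and has $\det X=\pm1$. Then $\mathcal D_+$ and $\mathcal D_-$ are open, and their union has full measure in $\mathcal D$.

*Proof:* Convergence follows from Lemma 3.1 i) and the compactness of sublevel sets. At a stationary point, $RW=WM$, so $W$ is an orthonormal basis of an invariant subspace. Hence $J_{\rm NIC}$ has finitely many stationary values, and the least is attained exactly on $\mathcal M$.

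For small $\epsilon>0$, the open and forward invariant set $\{J_{\rm NIC}<\min J_{\rm NIC}+\epsilon\}$ therefore contains no other stationary point and does not meet $\{\det X=0\}$. This shows that $\mathcal D_\pm$ are open.

At a stationary point outside $\mathcal M$, there are unit vectors $b,v$ with $Mb=\mu b$, $Rv=\nu v$, $W^Tv=0$, and $\nu>\mu$. Then $vb^T$ is an eigenvector of the linearization of (1), with eigenvalue $\nu/\mu-1>0$. Apply Lemma 3.1 ii) to the time-one map. □

*Theorem 4.2:* Assume $\lambda_r>\lambda_{r+1}$.

i) Let $R\ge0$. If $\lambda_1=\lambda_r$ or $\lambda_{r+1}=0$, then (2) holds for all $W_0\in\mathcal D$. For every other spectrum, both implications in (2) fail.

ii) Let $R>0$, and admit only orthonormal $W_0$. If $\lambda_1=\lambda_r$ or $\lambda_{r+1}=\lambda_n$, then (2) holds. For every other spectrum, both implications fail.

*Proof:* We begin with the cases where (2) holds. If $\lambda_1=\lambda_r$, then

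$$\det X(t)=\det X(0)\exp\int_0^t(\lambda_1\operatorname{tr}B-r)\,ds .$$

Thus $\det X(0)=0$ excludes convergence to $\mathcal M$. If the limit is outside $\mathcal M$, the integrand tends to a positive number, and the boundedness of $X$ forces $\det X(0)=0$.

If $\lambda_{r+1}=0$, then $\mathcal D=\{\det X\ne0\}$ and every stationary point lies in $\mathcal M$. If $\lambda_{r+1}=\lambda_n>0$ and $W_0$ is orthonormal, apply the first case to (7), noting that $U_r^TW$ is invertible exactly when $U_\perp^TV$ is.

In the remaining cases, $\lambda_1>\lambda_r$, so $r\ge2$. For i), put $v=v'=u_{r+1}$. For ii), put $v=(u_{r+1}+u_n)/\sqrt2$ and $v'=(u_{r+1}-u_n)/\sqrt2$. In both cases $v^TRv'>0$. Define

$$W^\circ=\left[\frac{u_1+u_r+v}{\sqrt3},\ u_2,\ \dots,\ u_{r-1},\ v'\right]\in\mathcal D .$$

In case ii), $W^\circ$ is orthonormal.

At $W^\circ$, the only nonzero off-diagonal entries of $M$ are $M_{1r}=M_{r1}=v^TRv'/\sqrt3$, so $B_{1r}\ne0$. The last column of $X$ is zero. By $\dot X=\Lambda_1XB-X$, its derivative is $B_{1r}(\lambda_1,0,\dots,0,\lambda_r)^T/\sqrt3$. Hence

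$$\det X=0,\qquad\frac d{dt}\det X=\frac{B_{1r}(\lambda_r-\lambda_1)}3\ne0 .$$

The flow thus crosses $\{\det X=0\}$ transversally at $W^\circ$. In case ii), all sets below are taken within the orthonormal matrices.

Suppose that $\det X(0)\ne0$ were necessary for convergence to $\mathcal M$. Every point near $W^\circ$ lies on a trajectory that meets $\{\det X=0\}$, so an open set of initial values would fail to converge to $\mathcal M$. This contradicts Lemma 4.7 in case i) and Theorem 4.1 in case ii).

Suppose that it were sufficient. The sets $\{\det X>0\}$ and $\{\det X<0\}$ are connected. In case ii), this holds because the orthogonal polar factor of $X$ and the matrix $U_\perp^TWX^{-1}$ identify each of them with a component of $O(r)\times\mathbb R^{(n-r)\times r}$. Each set is covered by the disjoint open sets $\mathcal D_\pm$ and contains a point of $\mathcal M$. So the first lies in $\mathcal D_+$ and the second in $\mathcal D_-$. The trajectory through $W^\circ$ meets both and would have two different limits, which is impossible. □

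For example, with $r=2$, both implications fail for $R=\operatorname{diag}(3,2,1)$. For $R=\operatorname{diag}(4,3,2,1)$, they fail even among orthonormal initial values.

## V. DISCUSSIONS AND CONCLUSIONS

The results extend the analysis of [2] in the following respects.

i) Convergence to the principal eigenspace, which is a hypothesis in [2, Th. 4.3 ii), iii)], becomes a conclusion for a random orthonormal start.

ii) The local estimate with an unspecified rate is replaced by (15), which holds from time zero with the sharp exponent. For fixed $r$, its prefactor is polynomial in $n$, $\kappa$, $1/\gamma$, and $1/\delta$. No other eigenvalue gap enters.

iii) The conjecture on the convergence domain is decided for every spectrum.

Some questions remain. The constant $C$ produced by the proof is large, and we do not know whether the factor $r$ in the exponent of the prefactor is needed. Theorem 4.1 does not cover singular $R$ or nonorthonormal initial values. Finally, where (2) fails, the convergence domain is open and has full measure, but we have no closed formula for it.

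## APPENDIX

This Appendix collects the standard facts about $\mathcal G$ that are used above.

### A. Frames and Distances

Embed $\mathcal G$ in $\mathbb R^{n\times n}$ by $x\mapsto WW^T/\sqrt2$, and give it the induced metric. Its normalized volume is the law of the range of a uniformly distributed orthonormal matrix. The chordal distance $d$ is the Euclidean distance in this embedding.

Any frames of $x$ and $x'$ satisfy $d(x,x')\le\sqrt{2n}\,\|O'-O\|$. Conversely, rotating through the principal angles gives frames with $\|O'-O\|\le2d(x,x')$.

### B. Tangent Spaces

In the frame $[W,V]$, a matrix $\eta$ represents the tangent vector $(V\eta W^T+W\eta^TV^T)/\sqrt2$, which has norm $|\eta|$. If $\dot W=V\xi$ and $\dot V=-W\xi^T$, the derivative of this vector has tangential part represented by $\dot\eta$ and normal part

$$\left[V(\eta\xi^T+\xi\eta^T)V^T-W(\xi^T\eta+\eta^T\xi)W^T\right]/\sqrt2 .$$

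Thus the covariant derivative is $\dot\eta$, and the second fundamental form is bounded by $2|\xi||\eta|$. By the Gauss equation, the curvature tensor $\mathrm{Rm}$ is bounded on unit vectors by an absolute constant.

Let $e_1,\dots,e_{n^2}$ be the tangential parts of the standard basis of $\mathbb R^{n\times n}$. Then $|e_i|\le1$, $|\nabla_ue_i|\le2|u|$, and $\sum_ie_i\otimes e_i=I$.

### C. Differentiation Along the Flow

Let $T$ be a time-dependent tensor field, let $D=\partial_s+\nabla_K$, and let $u$ be a tangent vector along a trajectory. Since $\nabla_uK=\mathcal Hu$, the Ricci identity gives

$$D(\nabla_uT)=\nabla_u(DT)+\nabla_{Du-\mathcal Hu}T+\mathrm{Rm}(K,u)T. \tag{18}$$
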